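# A Short Proof of Stable Recovery for Compressible State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the stability theorem of Kazemipour, Liu, Kanold, Wu and Babadi for state-space models with compressible innovations. We replace the error in each innovation by a random sparse vector with the same mean, and take the expectation of one quadratic form. This bounds the whole error at once, without sorting its entries or cutting it into blocks. The constants improve from $12.6$ and $3$ to $11.6$ and $2.74$. The proof also covers negative transition parameters and arbitrary measurement schedules, where we show that the printed bound needs a correction.

## I. Introduction

Calcium traces and many other physiological signals consist of sudden events followed by slow decay. Kazemipour et al. [1] model such signals by an autoregression with compressible innovations. Building on Ba et al. [2], they estimate the states by minimizing a weighted $\ell_1$-norm of the innovations. Their main theorem says that this estimator is stable under the restricted isometry property (RIP). Longer accounts appear in [3] and [4, Theorem 7 and Appendix A.5.1]. As outlined by its authors, the proof combines a cone constraint, a tube constraint and a norm bound for the inverse differencing operator. Our comparison is with that outline rather than the text of the appendix, and we know of no other proof.

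In arguments of this kind, the work lies in passing from the RIP, which concerns sparse vectors, to an error vector that is not sparse. There are two standard routes. Candès, Romberg and Tao [5] sort the tail of the error, cut it into blocks, compare consecutive blocks, and estimate the head and the tail separately. Cai and Zhang [6] threshold the tail, represent its small entries through a polytope lemma proved by induction, and solve a quadratic inequality with tuned parameters. At the RIP level assumed in [1], neither of the resulting bounds reaches both of the required constants, even for a single time step. The noise constant of [5] is about $15.4$, and the compressibility constant of [6, Theorem 2.1] is about $3.23$.

Here we make this passage with one second-moment computation, based on Maurey's empirical method [7]. Oliveira [8, Lemma 5.1] and Lecué and Mendelson [9, Lemma 2.7] used that method to extend quadratic lower bounds from sparse vectors to all vectors; see also [10]. Theirs are the closest earlier arguments. They sample the entire vector, which loses too much for the present theorem. We keep the head and sample only the tail, as Rudelson and Zhou [11, Section 2.2] did for a different purpose, and we control the variance by applying the RIP to the difference of two samples. Averaging the RIP over sparse vectors with a common head also underlies [6]. The cone and tube constraints follow [1] and [5], and we rederive them in a few lines.

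Section II fixes the notation and the estimator. Section III states and proves the theorem. Section IV shows by examples how the printed statement must be read, and Section V concludes.

## II. Notation and Problem Formulation

Vectors and matrices are set in bold, $[p]=\{1,\dots,p\}$, and $\mathbf e_j$ is the $j$th standard basis vector. For $S\subset[p]$, the vector $\mathbf u_S$ agrees with $\mathbf u$ on $S$ and vanishes elsewhere. A vector is $s$-sparse if it has at most $s$ nonzero entries. We write $\sigma_s(\mathbf u)=\min_{|S|\le s}\|\mathbf u_{S^c}\|_1$. The RIP constant $\delta_s(\mathbf B)$ is the least $\delta\ge0$ such that
$$
(1-\delta)\|\mathbf u\|_2^2\le\|\mathbf B\mathbf u\|_2^2\le(1+\delta)\|\mathbf u\|_2^2
$$
for all $s$-sparse $\mathbf u$.

The states $\mathbf x_t\in\mathbb R^p$ and the observations $\mathbf y_t\in\mathbb R^{n_t}$, $t\in[T]$, obey
$$
\mathbf x_t=\theta\mathbf x_{t-1}+\mathbf w_t,\qquad \mathbf y_t=\mathbf A_t\mathbf x_t+\mathbf v_t,\qquad \mathbf x_0=\mathbf 0,
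$$
where $\theta$ is known and $|\theta|<1$. The matrix $\mathbf A_t$ consists of the first $n_t$ rows of $\mathbf A_1$, and $\tilde{\mathbf A}_t=\sqrt{n_1/n_t}\,\mathbf A_t$. Given positive integers $s_t$, the dynamic compressed sensing problem of [1] is
$$
\underset{\mathbf u_1,\dots,\mathbf u_T}{\operatorname{minimize}}\ \sum_{t=1}^T\frac{\|\mathbf u_t-\theta\mathbf u_{t-1}\|_1}{\sqrt{s_t}}
\quad\text{s.t.}\quad
\|\mathbf y_t-\mathbf A_t\mathbf u_t\|_2\le\sqrt{\frac{n_t}{n_1}}\,\epsilon,\quad t\in[T],
\tag{1}
$$
with $\mathbf u_0=\mathbf 0$. As usual, $\epsilon$ is the noise level, meaning that the true sequence $(\mathbf x_t)$ is feasible for (1). Nothing else is assumed about the noise.

Times $t-1$ and $t$ share $m_t=\min(n_{t-1},n_t)$ rows, where we set $n_0=n_1$ and $\mathbf A_0=\mathbf A_1$. Let $\mathbf B_t$ be whichever of $\tilde{\mathbf A}_{t-1},\tilde{\mathbf A}_t$ has $m_t$ rows, and put
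$$
r_t=\sqrt{\frac{\max(n_{t-1},n_t)}{m_t}},\qquad \kappa=\frac1T\sum_{t=1}^T r_t .
$$
The bound in [1] involves only $n_1$ and $n_2$, and corresponds to the schedule $n_1\ge n_2=\dots=n_T$. For that schedule,
$$
\mathbf B_t=\tilde{\mathbf A}_t,\qquad \kappa=1+\frac{\sqrt{n_1}-\sqrt{n_2}}{T\sqrt{n_2}} .
\tag{2}
$$

## III. Theoretical Results

### A. Stability Guarantees

**Theorem 1 (Stable Recovery).** *Suppose that $(\mathbf x_t)_{t=1}^T$ is feasible for (1) and that $\delta_{4s_t}(\mathbf B_t)\le1/3$ for all $t\in[T]$. Then every solution $(\widehat{\mathbf x}_t)_{t=1}^T$ of (1) satisfies*
$$
\frac1T\sum_{t=1}^T\|\mathbf x_t-\widehat{\mathbf x}_t\|_2\le
\frac{1-|\theta|^T}{1-|\theta|}\left(11.6\,\kappa\,\epsilon+\frac{2.74}{T}\sum_{t=1}^T\frac{\sigma_{s_t}(\mathbf x_t-\theta\mathbf x_{t-1})}{\sqrt{s_t}}\right).
\tag{3}
$$

**Remarks:** For $\theta\ge0$ and $n_2=\dots=n_T$, substituting (2) and enlarging the constants gives Theorem 1 of [1]:
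$$
\frac1T\sum_{t=1}^T\|\mathbf x_t-\widehat{\mathbf x}_t\|_2\le
\frac{1-\theta^T}{1-\theta}\left(12.6\Big(1+\frac{\sqrt{n_1}-\sqrt{n_2}}{T\sqrt{n_2}}\Big)\epsilon+\frac3T\sum_{t=1}^T\frac{\sigma_{s_t}(\mathbf x_t-\theta\mathbf x_{t-1})}{\sqrt{s_t}}\right).
\tag{4}
$$
These two conventions are tacit in [1]. Section IV shows that (4) is false if either one is dropped, while (3) needs neither.

The RIP order, written $4s$ in [1], may be read as $4\max_t s_t$ or as $4s_t$. The first reading implies our hypothesis for every schedule, and the second implies it for every nonincreasing schedule. Thus (4) follows under both.

***Proof.*** *Step 1: a bound for arbitrary vectors.* We claim that if $\delta_{4s}(\mathbf B)\le1/3$ and $|S|\le s$, then every $\mathbf z\in\mathbb R^p$ satisfies
$$
\|\mathbf z\|_2^2\le\frac32\|\mathbf B\mathbf z\|_2^2+\frac{\|\mathbf z_{S^c}\|_1^2}{3s}.
\tag{5}
$$
In terms of the quadratic form $Q(\mathbf u)=\frac32\|\mathbf B\mathbf u\|_2^2-\|\mathbf u\|_2^2$, the RIP says that
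$$
0\le Q(\mathbf u)\le\|\mathbf u\|_2^2\qquad\text{for all $4s$-sparse }\mathbf u .
$$
Put $L=\|\mathbf z_{S^c}\|_1$ and $k=3s$. If $L=0$, then $\mathbf z$ is $s$-sparse and (5) holds. Otherwise, let $\mathbf g_1,\dots,\mathbf g_k$ be independent, each equal to $L\operatorname{sgn}(z_j)\mathbf e_j$ with probability $|z_j|/L$, for $j\in S^c$. Then $\mathbb E\mathbf g_i=\mathbf z_{S^c}$ and $\|\mathbf g_i\|_2=L$. Let $V=\mathbb E\,Q(\mathbf g_1-\mathbb E\mathbf g_1)$.

The vector $\mathbf z_S+\frac1k\sum_i\mathbf g_i=\mathbf z+\frac1k\sum_i(\mathbf g_i-\mathbb E\mathbf g_i)$ is $4s$-sparse, and $\mathbf g_1-\mathbf g_2$ is $2$-sparse. The vectors $\mathbf g_i-\mathbb E\mathbf g_i$ are independent and centered, so all cross terms have mean zero when $Q$ is expanded. Therefore
$$
0\le\mathbb E\,Q\Big(\mathbf z_S+\frac1k\sum_{i=1}^k\mathbf g_i\Big)=Q(\mathbf z)+\frac Vk,
$$
$$
2V=\mathbb E\,Q(\mathbf g_1-\mathbf g_2)\le\mathbb E\|\mathbf g_1-\mathbf g_2\|_2^2=2L^2-2\|\mathbf z_{S^c}\|_2^2\le2L^2 .
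$$
Hence $Q(\mathbf z)+L^2/k\ge0$, which is (5).

*Step 2: tube and cone.* Let $\mathbf h_t=\widehat{\mathbf x}_t-\mathbf x_t$, with $\mathbf h_0=\mathbf 0$, and put
$$
\mathbf z_t=\mathbf h_t-\theta\mathbf h_{t-1},\qquad
Z=\sum_{t=1}^T\|\mathbf z_t\|_2,\qquad
D=\sum_{t=1}^T\frac{\sigma_{s_t}(\mathbf w_t)}{\sqrt{s_t}} .
$$
The rows are nested and both sequences are feasible. So, for $\tau\in\{t-1,t\}$,
$$
\|\mathbf B_t\mathbf h_\tau\|_2\le\sqrt{n_1/m_t}\,\|\mathbf A_\tau\mathbf h_\tau\|_2\le2\epsilon\sqrt{n_\tau/m_t}\le2r_t\epsilon .
$$
Since $|\theta|<1$, it follows that
$$
\|\mathbf B_t\mathbf z_t\|_2\le4r_t\epsilon .
\tag{6}
$$

Let $S_t$ attain the minimum defining $\sigma_{s_t}(\mathbf w_t)$. The triangle inequality, applied on $S_t$ and on $S_t^c$, gives
$$
\|\mathbf w_t+\mathbf z_t\|_1-\|\mathbf w_t\|_1\ge\|(\mathbf z_t)_{S_t^c}\|_1-\|(\mathbf z_t)_{S_t}\|_1-2\sigma_{s_t}(\mathbf w_t).
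$$
Divide by $\sqrt{s_t}$ and sum over $t$. The vectors $\mathbf w_t+\mathbf z_t$ are the innovations of the minimizer, so the left side sums to at most zero. Using $\|(\mathbf z_t)_{S_t}\|_1\le\sqrt{s_t}\,\|\mathbf z_t\|_2$, we get
$$
\sum_{t=1}^T\frac{\|(\mathbf z_t)_{S_t^c}\|_1}{\sqrt{s_t}}\le Z+2D .
\tag{7}
$$

*Step 3: summation.* Apply (5) to each $\mathbf z_t$, with $\mathbf B_t$, $S_t$ and $s_t$. Take square roots using $\sqrt{a+b}\le\sqrt a+\sqrt b$, and sum over $t$. By (6) and (7),
$$
Z\le2\sqrt6\,T\kappa\epsilon+\frac{Z+2D}{\sqrt3}.
$$
Solving for $Z$ gives
$$
Z\le(1+\sqrt3)\big(3\sqrt2\,T\kappa\epsilon+D\big)\le11.6\,T\kappa\epsilon+2.74\,D .
$$
Finally, $\mathbf h_t=\sum_{j\le t}\theta^{t-j}\mathbf z_j$, so $\sum_t\|\mathbf h_t\|_2\le(1+|\theta|+\dots+|\theta|^{T-1})Z$. Dividing by $T$ gives (3). $\blacksquare$

### B. Relation to Earlier Arguments

Inequality (5) is a form of the robust null space property [12, Chapter 4]. Its left side is the norm of the whole vector rather than of its head, so no separate tail estimate is needed. It also holds without any cone condition on $\mathbf z$. This matters because (7) is known only after summation over time.

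Keeping $\mathbf z_S$ fixed is what makes the sampling succeed. Under the same RIP assumption, sampling all coordinates as in [8], [9] gives (5) with last term $\|\mathbf z\|_1^2/(4s-1)$. Even for $T=1$ and exact sparsity, inserting the cone bound $\|\mathbf z\|_1\le2\sqrt s\,\|\mathbf z\|_2$ turns this term into $\frac{4s}{4s-1}\|\mathbf z\|_2^2$, which cannot be absorbed into the left side. In (5), the corresponding coefficient is $1/3$.

## IV. Examples on the Scope of the Printed Bound

This section is not used in the proof. It shows that the two conventions behind (4) cannot be dropped. In both examples $\mathbf y_t=\mathbf 0$ for all $t$, so the zero sequence is the unique solution of (1).

### A. Negative Transition Parameter

Take $T=2$, $\epsilon=2$ and $\theta=-0.99$, and let $\mathbf A_1=\mathbf A_2$ be any matrix satisfying the RIP assumption. The states $\mathbf x_1=\mathbf e_1$ and $\mathbf x_2=\theta\mathbf e_1$ are feasible and have $1$-sparse innovations. The left side of (4) is $0.995$, while the right side is $0.252$.

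### B. Varying Number of Measurements

Fix any $s\ge1$. Let $s_1=s$, $s_t=1$ for $t\ge2$, $p=50s$, $\epsilon=1$ and $2^{-1/p}<\theta<1$.

Let $\mathbf a_1=\mathbf a_2$ be the all-ones vector. For $t\ge3$, obtain $\mathbf a_t$ from $\mathbf a_{t-1}$ by doubling one smallest entry. Put $\mathbf x_t=\theta^t\mathbf a_t$. The innovations are $1$-sparse for $t\ge2$, and $\|\mathbf x_T\|_2\ge\theta^T2^{\lfloor(T-2)/p\rfloor}$ grows exponentially in $T$.

Given $T$, choose integers $N\ge\max(2,\max_t\|\mathbf x_t\|_2^2)$ and $M\ge p$. Set $n_t=MN^{T-t}$ for $2\le t\le T$, set $n_1=n_2$, and let
$$
\mathbf G_t=\mathbf I-\Big(1-\frac1N\Big)\frac{\mathbf a_t\mathbf a_t^{\top}}{\|\mathbf a_t\|_2^2},\qquad t\in[T].
$$
Put $n_{T+1}=0$ and $\mathbf G_{T+1}=\mathbf 0$. Since $\mathbf I/N\preceq\mathbf G_t\preceq\mathbf I$ for $t\in[T]$, the matrix $(n_t\mathbf G_t-n_{t+1}\mathbf G_{t+1})/n_1$ is positive semidefinite for $2\le t\le T$. Fill rows $n_{t+1}+1,\dots,n_t$ of $\mathbf A_1$ with its square root, followed by zero rows. There is room because $n_t-n_{t+1}\ge p$. Telescoping, together with $\mathbf G_1=\mathbf G_2$, gives $\tilde{\mathbf A}_t^{\top}\tilde{\mathbf A}_t=\mathbf G_t$ for all $t\in[T]$.

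The entries of $\mathbf a_t$ are within a factor of two of each other, so
$$
\delta_{4s}(\tilde{\mathbf A}_t)\le\frac{16s}{p}<\frac13 .
$$
The RIP assumption of [1] thus holds under either reading. The states are feasible, since $\|\tilde{\mathbf A}_t\mathbf x_t\|_2^2=\|\mathbf x_t\|_2^2/N\le1$. The right side of (4) is at most $(12.6+3p)/(1-\theta)$ for every $T$, while the left side is at least $\|\mathbf x_T\|_2/T$. Hence (4) fails for large $T$.

The failure persists with far fewer rows than columns. Fix such a $T$, and note that at most $Tp$ rows of $\mathbf A_1$ are nonzero. Append $M^2$ columns that vanish on those rows and have independent $\mathcal N(0,1/n_1)$ entries elsewhere, and pad the states with zeros. In each $\tilde{\mathbf A}_t$, the new columns are orthogonal to the old ones. For fixed $s$, an $n\times q$ matrix with independent $\mathcal N(0,1/n)$ entries has $\delta_{4s}\to0$ in probability as $n\to\infty$ with $(\log q)/n\to0$ [13, Theorem 5.2]. So, as $M\to\infty$, the RIP assumption holds with probability tending to one, while $n_1/M^2\to0$.

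## V. Conclusions

The stability theorem for compressible state-space models follows from the triangle inequality, a geometric series and the second-moment bound (5). The proof relies on no outside recovery theorem and gives smaller constants than the original statement. It also shows that the measurement schedule enters the noise term only through the ratios of consecutive sample sizes. We have not tried to optimize the constants.
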